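# Local adaptivity without spurious roughness: the resolution level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of inhomogeneous Hölder smoothness, measured up to order $\beta^*$, is observed in Gaussian white noise of level $\varepsilon$. Lepskii and Spokoiny showed that it can be estimated in $L_p$, $p<\infty$, at the rate given by its smoothness on windows of half-width $\delta$, down to the resolution level $\delta^*=\varepsilon^{2/(2\beta^*+1)}$. We ask whether the estimate can also be, with probability tending to one, as smooth as the function on the central part of every window.

At the level $\delta^*$ no estimator with this property is even uniformly consistent, whatever fixed enlargement of the Hölder constant is allowed. If the allowed enlargement is large enough, the resolution level becomes $\delta^*(\ln\frac1\varepsilon)^{(q\beta^*+1)/(2\beta^*+1)}$, where $q=\max(p,2)$.

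If no enlargement is allowed and $\beta^*=k$ is an integer, then $\delta$ must be at least of order $(\delta^*\ln\frac1\varepsilon)^{1/(2k+1)}$. This bound is attained for every $k$ when the smoothness of the estimate is measured by its $k$-th derivative. For $k=1$ it is also attained on the whole Hölder scale, provided the central part is at most a tenth of the window.

## 1. Introduction

Let a function $f$, whose smoothness may change along $[0,1]$, be observed in the model
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t).$$
Lepskii and Spokoiny (1994) attach to each point $t$ the Hölder exponent $\beta_f(t,\delta)\le\beta^*$ of $f$ on $[t-\delta,t+\delta]$. They divide the error at $t$ by the minimax rate for this exponent. The resulting risk can be kept bounded exactly when $\delta$ is not smaller in order than a certain *resolution level*. This level is $\varepsilon^{2/(2\beta^*+1)}$ for $L_p$-losses and is larger by a logarithmic factor for the sup-norm.

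These results control the size of the error but not the smoothness of the estimate. Yet a user of a locally adaptive method will read the rough parts of the estimate as rough parts of the signal. Smoothness admits only one-sided inference (compare Donoho, 1988), so the natural strengthening is one-sided too: wherever $f$ is smooth, the estimate should be smooth. We call such estimators *faithful*, and we determine how far the theorems of Lepskii and Spokoiny can be improved in this direction.

There are three obstructions.

First, at the original $L_p$ resolution level a faithful estimator cannot be uniformly consistent. For $\beta^*=1$ it fails on a fixed straight line.

Second, on somewhat larger windows consistency can be recovered, but the local $L_p$-rates require a further power of the logarithm. This power has an elbow at $p=2$.

Third, suppose that $\beta^*$ is an integer and that the estimate must keep the Hölder constant of $f$, rather than a multiple of it. Then the resolution level changes by a power of $\varepsilon$. For $\beta^*=1$ it goes from $\varepsilon^{2/3}$ to $\varepsilon^{2/9}$, up to a logarithm.

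The first and third effects have the same cause. If $f$ is linear, the data cannot exclude that its slope is smaller on a few windows, and they do not tell which ones. A faithful estimator must therefore understate the slope on almost all windows. These small errors have the same sign, and they add up along the interval.

We mention only the closest earlier work. The requirement that an estimate be at least as smooth as the signal is due to Donoho (1995). He proved it for soft thresholding in a wide range of global norms, up to a constant factor and with a logarithmic loss in the rate. Choosing the smoothest function in a confidence set, as in Davies, Kovac and Meise (2009) and Grasmair, Li and Munk (2018), gives such a guarantee for one global seminorm. We use this idea on each window. The difficulty is then to join the pieces.

Error bounds in terms of local smoothness were obtained by Lepski, Mammen and Spokoiny (1997), Gach, Nickl and Spokoiny (2013), Ročková and Rousseau (2021), and Chatterjee, Goswami and Mukherjee (2024). Patschkowski and Rohde (2019) constructed locally adaptive confidence bands. These papers concern accuracy or coverage.

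Logarithmic enlargements of the bandwidth are familiar from block thresholding. Blocks contain about $\ln\frac1\varepsilon$ coefficients in Cai (1999), and about $(\ln\frac1\varepsilon)^{p/2}$ in the $L_p$ version studied by Chesneau (2008). Such enlargements also occur in the study of shrinking neighbourhoods by Cai and Low (2005). Our logarithmic factor is necessary for every faithful estimator, and for $p>2$ it is smaller than $(\ln\frac1\varepsilon)^{p/2}$. We know of no earlier counterpart of the first and third obstructions.

Section 2 contains the definitions, the results and the estimators. The proofs are in Section 3.

## 2. Definitions and main results

### 2.1. Local smoothness

For $\beta>0$ put $m(\beta)=\lceil\beta\rceil-1$. For an interval $I$ let
$$[f]_{\beta,I}=\sup_{x\ne y\in I}\frac{|f^{(m(\beta))}(x)-f^{(m(\beta))}(y)|}{|x-y|^{\beta-m(\beta)}},$$
with the value $\infty$ if the derivative does not exist. Write $U(t,\delta)=[t-\delta,t+\delta]$. We fix $\beta^*,L>0$ and put $k=\lceil\beta^*\rceil$ throughout.

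**Definition 1** (Lepskii and Spokoiny). Let
$$\beta_f(t,\delta;L)=\sup\{\beta\in(0,\beta^*]:\ [f]_{\beta,U(t,\delta)}\le L\},\qquad \sup\emptyset=0.$$
We omit the last argument when it equals $L$. The class $\Sigma(\delta)$ consists of the functions with $\beta_f(t,\delta)>0$ for all $t\in[0,1]$.

Since $m(\cdot)$ is left-continuous, a positive supremum is attained.

**Example 1.** Let $f(t)=St^k/k!$ with $S>0$, and let $2\delta<1$. Then $[f]_{\beta,U(t,\delta)}=S(2\delta)^{k-\beta}$ for $k-1<\beta\le k$. If the equation
$$S(2\delta)^{k-\beta_0}=L \tag{2.1}$$
has its root in $(k-1,\beta^*]$, then $\beta_f(\cdot,\delta)\equiv\beta_0$. Thus the local exponent also records the size of the derivative.

### 2.2. The model and faithful estimation

The process $X$ is observed on $[-1,2]$, so there are no boundary effects. Everywhere $\varepsilon\to0$, $\delta=\delta_\varepsilon\to0$ and $1\le p\le\infty$. Put
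$$\ell=\ln\tfrac1\varepsilon,\qquad \bar\varepsilon=\varepsilon\sqrt\ell,\qquad \delta^*=\varepsilon^{2/(2\beta^*+1)},\qquad \bar\delta=\bar\varepsilon^{\,2/(2\beta^*+1)}.$$
Let $\sigma=\varepsilon$ for $p<\infty$ and $\sigma=\bar\varepsilon$ for $p=\infty$. Put $\varphi(\beta)=\sigma^{2\beta/(2\beta+1)}$ and $\varphi^*=\varphi(\beta^*)$. By $\|\cdot\|_{p,I}$ we denote the $L_p$-norm for the uniform probability measure on $I$, omitting $I=[0,1]$. The norm $\|\cdot\|_{L_2}$ is not normalized.

**Definition 2.** For $p<\infty$ the risk of an estimator $\tilde f$ is
$$R_p(\tilde f,\delta)=\sup_{f\in\Sigma(\delta)}\left(E_f\left\|\frac{\tilde f-f}{\varphi(\beta_f(\cdot,\delta))}\right\|_p^p\right)^{1/p}.$$
For $p=\infty$ it is the supremum over $\Sigma(\delta)$ of the expected sup-norm of the same ratio.

Apart from the power $1/p$, this is the risk of Lepskii and Spokoiny. Their resolution levels are $\delta^*$ for $p<\infty$ and $\bar\delta$ for $p=\infty$.

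Fix $\kappa\in(0,1)$ and $\Gamma\ge1$. Estimators are random continuous functions on $D=[-\kappa\delta,1+\kappa\delta]$. Their dependence on $\varepsilon$ is suppressed.

**Definition 3.** An estimator $\tilde f$ is *$\Gamma$-faithful* if
$$\inf_{f\in\Sigma(\delta)}P_f\left\{\beta_{\tilde f}(t,\kappa\delta;\Gamma L)\ge\beta_f(t,\delta)\ \text{ for all }t\in[0,1]\right\}\to1.$$
When $\beta^*=k$, it is *derivative-faithful* if
$$\inf_{f\in\Sigma(\delta)}P_f\left\{[\tilde f]_{k,U(t,\kappa\delta)}\le[f]_{k,U(t,\delta)}\ \text{ for all }t\in[0,1]\right\}\to1.$$

The second property says that $|\tilde f^{(k)}|$ nowhere exceeds the local maximum of $|f^{(k)}|$.

Below, $c,C,a_0,a_1$ are positive constants depending only on $\beta^*,L,\Gamma,\kappa,p$. The values of $c$ and $C$ may change from line to line.

*Remark.* A margin $\kappa<1$ is indispensable for $\Gamma$-faithfulness. Let $f$ equal $0$ and $L/2$ alternately on plateaus of length $8\delta$, joined by linear ramps of width $r$. Both $f$ and $f(\cdot-2r)$ lie in $\Sigma(\delta)$. For small $r$ their laws are within total variation distance $\varepsilon$, and together their plateaus form an overlapping cover of the interval.

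If $\kappa=1$, it follows that with $P_f$-probability tending to one, $[\tilde f]_{\beta^*,I}\le C$ on all intervals $I\subset[\frac14,\frac34]$ of length $17\delta$. On each of them $\tilde f$ is within $C\delta^{\beta^*}$ of a polynomial of degree less than $k$. Such a polynomial has mean distance at least $c$ from $f$ on the middle halves of two adjacent plateaus, where $\beta_f=\beta^*$. Hence $R_p\ge c/\varphi^*$.

### 2.3. Main results

Put $q=\max(p,2)$ and
$$\psi=\bar\delta^{\beta^*}(\bar\delta/\delta)^{1/q},\qquad \eta=(\bar\delta/\delta)^{\beta^*+1/2}=\bar\varepsilon\,\delta^{-\beta^*-1/2}.$$
All inequalities below hold for sufficiently small $\varepsilon$. We begin with the lower bounds, which are valid for every $\kappa\in(0,1)$.

**Theorem 1.** *For every $\Gamma\ge1$ there is $a_0>0$ with the following property. If $\delta\le a_0\bar\delta$, then there is a monomial $f_0\in\Sigma(\delta)$ such that every $\Gamma$-faithful estimator satisfies*
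$$P_{f_0}\{\|\tilde f-f_0\|_1\ge c\}\to1,\qquad R_p(\tilde f,\delta)\ge c/\varphi^*.$$
*If $\beta^*$ is an integer, $f_0$ does not depend on $\varepsilon$.*

Since $\delta^*=o(\bar\delta)$, this covers $\delta=a\delta^*$ for every fixed $a$.

**Theorem 2.** *Let $\Gamma\ge1$ and $\delta\ge a_0\bar\delta$. Every $\Gamma$-faithful estimator satisfies*
$$R_p(\tilde f,\delta)\ge c\,(1+\psi/\varphi^*).$$

**Theorem 3.** *Let $\beta^*$ be an integer. Every estimator that is $1$-faithful or derivative-faithful satisfies*
$$R_p(\tilde f,\delta)\ge c\,\big(1+\min(1,\eta)/\varphi^*\big).$$

The next three results give matching upper bounds. In each of them $a_1$ is a sufficiently large constant.

**Theorem 4.** *There is $\Gamma_0=\Gamma_0(\beta^*,\kappa)$ such that for $\delta\ge a_1\bar\delta$ some $\Gamma_0$-faithful estimator satisfies*
$$R_p(\hat f,\delta)\le C(1+\psi/\varphi^*).$$

**Theorem 5.** *Let $\beta^*\le1$, $\kappa\le1/10$, $\Gamma\ge1$ and $\delta\ge a_1\bar\delta$. Some $\Gamma$-faithful estimator satisfies*
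$$R_p(\hat f,\delta)\le\begin{cases}C(1+\eta/\varphi^*)&\text{if }\beta^*=\Gamma=1,\\ C(1+\psi/\varphi^*)&\text{otherwise.}\end{cases}$$

**Theorem 6.** *Let $\beta^*$ be an integer and $\delta\ge a_1\bar\delta$. Some derivative-faithful estimator satisfies*
$$R_p(\hat f,\delta)\le C(1+\eta/\varphi^*).$$

*Remark.* Solving $\psi=\varphi^*$ and $\eta=\varphi^*$, and using Theorem 1, we obtain the following resolution levels. In each case the risk can be kept bounded when $\delta$ exceeds a large multiple of the entry. It tends to infinity when $\delta$ is of smaller order.

| Requirement | $p<\infty$ | $p=\infty$ |
|---|---|---|
| none (Lepskii and Spokoiny) | $\delta^*$ | $\bar\delta$ |
| $\Gamma$-faithful, $\Gamma\ge\Gamma_0$ | $\delta^*\ell^{(q\beta^*+1)/(2\beta^*+1)}$ | $\bar\delta$ |
| derivative-faithful, $\beta^*=k$ | $(\ell\delta^*)^{1/(2k+1)}$ | $\bar\delta^{1/(2k+1)}$ |

For $\beta^*\le1$ and $\kappa\le1/10$ the $\Gamma$-faithful level is determined for all $\Gamma\ge1$. It is given by the third row if $\beta^*=\Gamma=1$, and by the second row otherwise. In the remaining cases with $\Gamma<\Gamma_0$ we have only lower bounds for $\Gamma$-faithful estimators.

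### 2.4. Construction of faithful estimators

Put $d=(1-\kappa)\delta$, $w=d/16$ and $I_i=[iw,iw+d]$. We use those $I_i$ that meet $D$, and we take $a_1\ge1/(1-\kappa)$, so that $d\ge\bar\delta$. Note that
$$I_i\cap U(t,\kappa\delta)\ne\emptyset\quad\Longrightarrow\quad I_i\subset U(t,\delta). \tag{2.2}$$
Let $\chi\ge0$ be smooth and supported in $(0,16)$, with integer translates summing to one. Put $\chi_i(x)=\chi(x/w-i)$.

**Local fits.** Fix $I=I_i$. Let $\mathcal Q_j$ be its partition into $2^j$ cells of length $h_j=d2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto the space $V_j$ of functions that are polynomials of degree less than $k$ on each cell. Let $J$ be the first index with $h_J\le\varepsilon^2$. From the data we compute
$$Y=\Pi_Jf+\varepsilon\xi,$$
where $\xi=\xi_i$ is a standard Gaussian vector in $V_J$. Define the compact sets
$$\mathcal B=\Big\{u\in V_J:\ 2^{-j}\sum_{Q\in\mathcal Q_j}\exp\big(\tfrac18\|\Pi_ju\|^2_{L_2(Q)}\big)\le3\cdot2^{k/4},\ \ 0\le j\le J\Big\},$$
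$$\mathcal N=\{u+v:\ u\in\mathcal B,\ v\in V_J,\ \|v\|_{L_2}\le\sqrt{2A\ell}\}.$$
Here $A=2+(4k+6)p'$, with $p'=p$ for $p<\infty$ and $p'=1$ for $p=\infty$.

A function $g$ on $I$ is a *fit* if $Y-\Pi_Jg\in\varepsilon\mathcal N$. Let $\hat\beta_i$ be the largest $\beta\in(0,\beta^*]$ for which some fit has $[g]_{\beta,I}\le L$, and let $g_i$ be such a fit. If there is no such $\beta$, put $g_i=\Pi_0Y$ and $\hat\beta_i=\beta^*$.

The maximum is attained by the Arzelà–Ascoli theorem, because $\Pi_0g$ is bounded over all fits and $m(\cdot)$ is left-continuous. Here and below we take a measurable selection from the compact set of solutions.

**The estimator of Theorem 4** is
$$\hat f=\sum_i\chi_ig_i. \tag{2.3}$$

**The estimator of Theorem 5** uses the extension formula of McShane (1934) with a data-driven distance. For $t\in[0,1]$ put
$$\hat b(t)=\min\{\hat\beta_i:\ I_i\cap U(t,\kappa\delta)\neq\emptyset\}.$$
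For $x,y\in D$ let
$$\varrho(x,y)=\inf\sum_\nu\Gamma L|x_\nu-x_{\nu-1}|^{\hat b(t_\nu)}.$$
The infimum is over finite chains $(x_\nu)$ from $x$ to $y$ and points $t_\nu\in[0,1]$ with $x_{\nu-1},x_\nu\in U(t_\nu,\kappa\delta)$. Let $g^+(x)$ and $g^-(x)$ be the maximum and minimum of $g_i(x)$ over the intervals $I_i\ni x$. Define
$$\hat f(x)=\inf_{y\in D}\{g^+(y)+\varrho(x,y)\}. \tag{2.4}$$

**The estimator of Theorem 6** joins derivatives instead of functions. Call $g$ a *loose fit* on $I$ if, for all $j\le J$,
$$\|\Pi_j(Y-g)\|_{p,I}\le C_1\varepsilon h_j^{-1/2}(1+\sqrt\ell\,2^{-j/q}),\qquad \|\Pi_j(Y-g)\|_{\infty,I}\le C_1\bar\varepsilon h_j^{-1/2}. \tag{2.5}$$
The constant $C_1$ is chosen in Section 3.7. Let $G_i$ minimize $[g]_{k,I}$ among the loose fits with $[g]_{k,I}\le\varepsilon^{-2k-1}$. If there are none, put $G_i=\Pi_0Y$. With $\mathcal Iu(x)=\int_0^xu$, define
$$\hat f=\sum_{j=0}^k(-1)^j\binom kj\,\mathcal I^j\Big(\sum_i\chi_i^{(j)}G_i\Big). \tag{2.6}$$

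## 3. Proof of the theorems

We use the classical fact that the minimax $L_p$-error over $\{f:[f]_{\beta^*,[-1,2]}\le L\}$ is at least $c\varphi^*$ (Ibragimov and Khasminskii, 1980, 1981). On this class $\beta_f\equiv\beta^*$, so $R_p\ge c$ for every estimator. We also use that
$$\varphi(\beta)\le C\varphi^*\quad\text{if}\quad\beta^*-\beta=O(1/\ell). \tag{3.1}$$
Case distinctions that depend on $\varepsilon$ are made along subsequences.

### 3.1. Hidden smooth windows

All three lower bounds rest on one lemma. Its sparse prior is borrowed from signal detection (Ingster, 1997). For a derivative-faithful estimator we put $\Gamma=1$.

**Lemma 1.** *Let $N\to\infty$ and $t_1,\dots,t_N\in[0,1]$. Let $v_1,\dots,v_N$ have disjoint supports and satisfy $\|v_i\|_{L_2}^2\le\frac18\varepsilon^2\ln N$. Suppose that*
$$f_\omega=f_0+\sum_i\omega_iv_i\in\Sigma(\delta)\quad\text{for all }\omega\in\{0,1\}^N,$$
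*and that $\beta_{f_\omega}(t_i,\delta)=\beta^*$ whenever $\omega_i=1$. If $\tilde f$ is faithful in either sense, then the set*
$$\mathcal E=\{i:\ [\tilde f]_{\beta^*,U(t_i,\kappa\delta)}>\Gamma L\}$$
*satisfies $|\mathcal E|/N\to0$ in $P_{f_0}$-probability.*

*Proof.* Write $P_0,E_0$ for $P_{f_0},E_{f_0}$. The likelihood ratios $Z_i=dP_{f_0+v_i}/dP_0$ are independent under $P_0$, and
$$E_0Z_i^2=E_0Z_i^{-1}=\exp(\|v_i\|_{L_2}^2/\varepsilon^2)\le N^{1/8}.$$
Let the $\omega_i$ be independent Bernoulli variables with mean $\pi=N^{-2/3}$. The mixture has density $Z=\prod_i(1-\pi+\pi Z_i)$, and
$$E_0(Z-1)^2\le(1+\pi^2N^{1/8})^N-1\to0.$$

By faithfulness, the joint probability that $\omega_i=0$ for all $i\in\mathcal E$ tends to one. This probability equals
$$E_0\Big[Z\prod_{i\in\mathcal E}\frac{1-\pi}{1-\pi+\pi Z_i}\Big]\le E_0|Z-1|+E_0\Big(1+\pi\sum_{i\in\mathcal E}Z_i\Big)^{-1}.$$
Therefore $\sum_{i\in\mathcal E}Z_i=o_P(N^{2/3})$ under $P_0$. Finally,
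$$|\mathcal E|\le N^{1/4}\sum_{i\in\mathcal E}Z_i+\#\{i:Z_i<N^{-1/4}\}.$$
The first term is $o_P(N^{11/12})$. The second has mean at most $N^{7/8}$, by Markov's inequality for $Z_i^{-1}$. $\square$

### 3.2. Proof of Theorems 1 and 3

Put $s=2\kappa\delta$ and $f_0(t)=St^k/k!$. We choose $S$ and a number $\zeta>0$ as follows.

* For Theorem 1, let $S=\zeta=4\Gamma Ls^{\beta^*-k}$.
* For Theorem 3, let $\zeta=c_1\min(1,\eta)$ and $S=L+\zeta$, where $c_1\le L$ is small. Since $R_p\ge c$, we may assume $\eta>\varphi^*$.

In both cases $\ln(1/\delta)\ge c\ell$, with $c$ independent of $a_0\le1$ and of $c_1$. Also $S\delta\to0$.

Let $\beta_0$ be the root of (2.1). Then $(2\delta)^{\beta^*-\beta_0}$ equals $\kappa^{k-\beta^*}/(4\Gamma)$ in the first case and $L/S$ in the second. Thus $0<\beta^*-\beta_0=O(1/\ell)$. By Example 1 and (3.1),
$$\beta_{f_0}(\cdot,\delta)\equiv\beta_0,\qquad\varphi(\beta_0)\le C\varphi^*. \tag{3.2}$$

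*Step 1: the estimate is too smooth on almost all windows.* Let $t_i=is\in[0,1]$, $i\ge0$. The adjacent intervals $U(t_i,\kappa\delta)$, which we call tiles, cover $[0,\frac12]$. Take a smooth $v$ supported in $[-2,2]$ and equal to $x^k/k!$ on $[-1,1]$. Put
$$v_i(t)=-\zeta\delta^kv\big((t-t_i)/\delta\big).$$
Split the indices into residue classes modulo $\lceil2/\kappa\rceil+1$. Each class has $N\asymp1/\delta$ elements, and within a class the supports are disjoint. We check the other conditions of Lemma 1 for one class.

First, $\|v_i\|_{L_2}=C\zeta\delta^{k+1/2}$. This is at most $Ca_0^{\beta^*+1/2}\bar\varepsilon$ in the first case and $Cc_1\bar\varepsilon$ in the second. So the norm condition holds if $a_0$, respectively $c_1$, is small.

Second, $|f_\omega^{(k)}|\le CS$ and $S\delta\to0$. Hence $[f_\omega]_{\beta,U(t,\delta)}\le L$ for $\beta>k-1$ close to $k-1$, and $f_\omega\in\Sigma(\delta)$.

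Third, if $\omega_i=1$, then $f_\omega^{(k)}=S-\zeta$ on $U(t_i,\delta)$. This value is $0$ in the first case and $L$ in the second. So $\beta_{f_\omega}(t_i,\delta)=\beta^*$.

Consequently, under $P_{f_0}$, we have $[\tilde f]_{\beta^*}\le\Gamma L$ on all tiles outside an exceptional family of total length $o_P(1)$.

*Step 2: the exceptional tiles cannot compensate.* By faithfulness at $f_0$, with probability tending to one,
$$[\tilde f]_{\beta_0,U(t,\kappa\delta)}\le\Gamma L\quad\text{for all }t\in[0,1].$$
For a $\Gamma$-faithful estimator this holds because, on intervals of length at most one, the seminorms increase with $\beta\in(k-1,k]$. For a derivative-faithful estimator it follows from $[\tilde f]_{k,U(t,\kappa\delta)}\le S$ and (2.1). In particular $\tilde f\in C^{k-1}[0,1]$.

Put $\rho(\beta)=\Gamma Ls^{\beta-k}$. Suppose that $[\tilde f]_\beta\le\Gamma L$ on a tile, where $k-1<\beta\le k$. Then the increment of $\tilde f^{(k-1)}$ over this tile is at most $\rho(\beta)s$. By concavity, the increment over a part of length $x$ is at most
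$$\Gamma Lx^{\beta-k+1}\le\rho(\beta)\big(x+(k-\beta)s\big).$$
We claim that
$$\rho(\beta^*)\le S-\tfrac34\zeta,\qquad\rho(\beta_0)\le S+C\zeta,\qquad(k-\beta^*)\rho(\beta^*)\le(k-\beta_0)\rho(\beta_0)\le C\zeta. \tag{3.3}$$
Indeed, (2.1) gives $\rho(\beta_0)=\Gamma S\kappa^{\beta_0-k}$. In the first case, $\rho(\beta^*)=S/4$ and $\rho(\beta_0)\le\Gamma\zeta/\kappa$. In the second case, $\rho(\beta^*)=S-\zeta$ and, for small $\delta$,
$$\rho(\beta_0)\le S(2\delta)^{\beta_0-k}=S^2/L\le S+2\zeta,\qquad k-\beta_0\le\ln(S/L)\le\zeta/L.$$
This proves (3.3).

*Step 3: the errors add up.* Let $u=f_0-\tilde f$. An interval $[x,y]\subset[0,\frac12]$ consists of whole tiles and at most two parts of tiles. Summing the increments and using (3.3), we get
$$u^{(k-1)}(y)-u^{(k-1)}(x)\ge\tfrac34\zeta(y-x)-\zeta\,o_P(1),$$
uniformly in $x<y$.

Put $\tau=1/(2k+2)$. The $k$-th difference $\Delta_\tau^ku(x)$ is $\tau^{k-1}$ times an average of increments of $u^{(k-1)}$ over intervals of length $\tau$. With probability tending to one, therefore, $\Delta_\tau^ku(x)\ge\zeta\tau^k/2$ for all $x\in[0,\tau]$. Integrating over $x$ gives
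$$\|\tilde f-f_0\|_1\ge2^{-k-1}\tau^{k+1}\zeta.$$
By (3.2), $R_p\ge c\zeta/\varphi^*$. This proves Theorem 3. In Theorem 1 we have $\zeta=S\ge4\Gamma L$, with equality for integer $\beta^*$. $\square$

### 3.3. Proof of Theorem 2

We may assume $\psi>\varphi^*$. Then $p<\infty$ and $\delta\le\bar\delta\ell^{q/2}$, so $\ln(1/\delta)\ge c\ell$.

Take a smooth function $\phi$ on $\mathbb R$, supported in $(0,1)$, whose $L_1[0,1]$-distance from the polynomials of degree less than $k$ is at least $\Gamma L+1$. With a small constant $c_2$, put
$$\begin{aligned}h&=c_2\bar\delta,&n&=1&&\text{if }p\ge2,\\ h&=c_2\bar\delta(\bar\delta/\delta)^{1/(2\beta^*)},&n&=\lfloor\kappa\delta/h\rfloor&&\text{if }p<2.\end{aligned}$$
For small $c_2$ we have $h\le\kappa\delta$ and $nh^{2\beta^*+1}\le c_2^{2\beta^*}\bar\varepsilon^2$. Let $N=\lfloor1/(4\delta)\rfloor$ and $t_i=3i\delta$ for $1\le i\le N$. Define
$$v_i(t)=-h^{\beta^*}\sum_{l=0}^{n-1}\phi\Big(\frac{t-t_i}h-l\Big),\qquad f_0=-\sum_iv_i.$$

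The norm condition of Lemma 1 holds for small $c_2$. If $\omega_i=1$, then $f_\omega$ vanishes on $U(t_i,\delta)$. Moreover, for $k-1<\beta\le\beta^*$,
$$|f_\omega^{(k-1)}(x)-f_\omega^{(k-1)}(y)|\le Ch^{\beta^*-k+1}\min\Big(\frac{|x-y|}h,1\Big)\le Ch^{\beta^*-\beta}|x-y|^{\beta-k+1}.$$
Hence $\beta_{f_\omega}(\cdot,\delta)\ge\beta^*-C/\ell$, and both Lemma 1 and (3.1) apply.

With $P_{f_0}$-probability tending to one, at least $N/2$ indices lie outside $\mathcal E$. For such an index, consider any of the $n$ cells of length $h$ that carry $v_i$. This cell lies in $U(t_i,\kappa\delta)$, so on it $\tilde f$ is within $\Gamma Lh^{\beta^*}$ of a polynomial of degree less than $k$. By the choice of $\phi$, the mean of $|\tilde f-f_0|$ over the cell is at least $h^{\beta^*}$. Thus
$$\|\tilde f-f_0\|_p\ge h^{\beta^*}(Nnh/2)^{1/p}\ge c\psi.$$
The theorem follows from (3.1). $\square$

### 3.4. Properties of the local fits

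From now on $\delta\ge a_1\bar\delta$. Taylor's formula and the equivalence of norms on polynomials give, uniformly in $0<\beta\le\beta^*$ and $Q\in\mathcal Q_j$,
$$\begin{gathered}\|\Pi_ju\|_{\infty,I}\le C\|u\|_{\infty,I},\qquad\|u-\Pi_ju\|_{\infty,I}\le C[u]_{\beta,I}h_j^\beta,\\ \|\Pi_ju\|_{\infty,Q}\le Ch_j^{-1/2}\|\Pi_ju\|_{L_2(Q)}.\end{gathered} \tag{3.4}$$
The constants here depend only on $k$. Since $J\le C\ell$, the definitions of $\mathcal B$ and $\mathcal N$ imply
$$\|\Pi_ju\|_{p,I}\le Ch_j^{-1/2}\quad(u\in\mathcal B,\ p<\infty),\qquad\|\Pi_jz\|_{\infty,I}\le C\sqrt{\ell/h_j}\quad(z\in\mathcal N). \tag{3.5}$$
Let $\Omega$ be the event that $\xi_i\in\mathcal N$ on every $I_i$.

**Lemma 2.** *We have $P(\Omega^c)\le C\varepsilon^{A-2}$. For each of the three estimators, the contribution of $\Omega^c$ to the risk tends to zero.*

*Proof.* For fixed $j$, the variables $\exp(\frac18\|\Pi_j\xi\|_{L_2(Q)}^2)$ are independent and have second moment $2^{k/2}$. By Chebyshev's inequality, the $j$-th condition defining $\mathcal B$ fails with probability at most $2^{-j-2}$. So $P(\xi\in\mathcal B)\ge\frac12$. For any such set, the Gaussian isoperimetric inequality (Borell, 1975) gives
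$$P\{\operatorname{dist}(\xi,\mathcal B)>x\}\le e^{-x^2/2}.$$
Thus $P(\xi\notin\mathcal N)\le\varepsilon^A$. There are at most $C\varepsilon^{-2}$ intervals, which proves the first claim.

Apply (3.4) with $j=0$ to $g_i$ and to the default value $\Pi_0Y$, and with $j=J$ to a loose fit $G_i$. For all data, this bounds the sup-errors of $g_i$ and $G_i$ on $I_i$ by $C(\varepsilon^{-1}+\|\xi_i\|_{L_2})$. The sup-error of $\hat f$ is at most $C\delta^{-k}$ times the largest of these errors. This is clear for (2.3). For the other two estimators it follows from the deterministic relations (3.10) and (3.12) below.

The total dimension of the vectors $\xi_i$ is at most $C\varepsilon^{-2}$. Also $\delta\ge\varepsilon^2$ and $\varphi(\cdot)\ge\varepsilon$. So the normalized sup-error has $L_{2p'}(P)$-norm at most $C\varepsilon^{-2k-2}$. By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ is at most
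$$C\varepsilon^{-2k-2}P(\Omega^c)^{1/(2p')}\le C\varepsilon.\qquad\square$$

Fix $f\in\Sigma(\delta)$. Let $b_i$ be the largest $\beta\le\beta^*$ with $[f]_{\beta,I_i}\le L$. By (2.2), $b_i>0$ and
$$b_i\ge\beta_f(t,\delta)\quad\text{whenever }I_i\text{ meets }U(t,\kappa\delta). \tag{3.6}$$

**Lemma 3.** *On $\Omega$ the following statements hold.*

1. *$\hat\beta_i\ge b_i$, and $\|\Pi_j(g_i-f)\|_{\infty,I_i}\le C\bar\varepsilon h_j^{-1/2}$ for all $j\le J$.*
2. *$\|g_i-f\|_{p,I_i}\le C\varphi(b_i)(1+\psi/\varphi^*)$.*
3. *The function $M(t)=\max_{I_i\ni t}|g_i(t)-f(t)|$ satisfies $\|M/\varphi(\beta_f(\cdot,\delta))\|_p\le C(1+\psi/\varphi^*)$.*

*Proof.* On $\Omega$ the function $f$ is itself a fit. Hence $\hat\beta_i\ge b_i$ and $\Pi_J(g_i-f)\in\varepsilon(\mathcal N-\mathcal N)$. With (3.5) this gives statement 1.

Write $b=b_i$ and $H=\bar\varepsilon^{\,2/(2b+1)}$. By (3.4), the sup-norm of $(1-\Pi_j)(g_i-f)$ is at most $Ch_j^b$. Both $H$ and $\varepsilon^{2/(2b+1)}$ lie in $[\varepsilon^2,d]$, so each is within a factor $2$ of some $h_j$. Taking $h_j\asymp H$ gives
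$$\|g_i-f\|_{\infty,I_i}\le CH^b.$$
This is statement 2 for $p=\infty$.

For $p<\infty$ take $h_j\asymp\varepsilon^{2/(2b+1)}$. By the definition of $\mathcal N$ and (3.5), we can write $g_i-f=u+v$ with
$$\|u\|_{p,I_i}\le C\varphi(b),\qquad\|v\|_{2,I_i}\le C\bar\varepsilon\delta^{-1/2}=CH^b(H/\delta)^{1/2}.$$
For $p\le2$ we use the triangle inequality. For $p>2$ we use the sup-norm bound together with
$$|u+v|^p\le2^p|u|^p+4v^2|u+v|^{p-2},$$
which holds because $|u+v|\le2\max(|u|,|v|)$. In both cases
$$\|g_i-f\|_{p,I_i}\le C\varphi(b)\big(1+\ell^{b/(2b+1)}(H/\delta)^{1/q}\big).$$
The second term in brackets increases with $b$ and equals $\psi/\varphi^*$ at $b=\beta^*$. This proves statement 2.

Statement 3 follows from statement 2, from (3.6), and from $\sum_i|I_i|\le C$. $\square$

We record one more inequality. For $p<\infty$ and small $\varepsilon$,
$$\psi/\varphi^*\le\sqrt\ell\,(\bar\delta/\delta)^{1/q}\le1+\eta/\varphi^*. \tag{3.7}$$
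Indeed, the middle term is at most $\sqrt\ell$. If it exceeds $1$, then $\eta\ge\ell^{-C}$, while $\varphi^*$ is a positive power of $\varepsilon$. For $p=\infty$ we simply have $\psi=\varphi^*$.

### 3.5. Proof of Theorem 4

For the estimator (2.3) we have $|\hat f-f|\le M$. The risk bound therefore follows from Lemmas 2 and 3. It remains to prove faithfulness on $\Omega$. In this proof $C'$ denotes constants depending only on $\beta^*$ and $\kappa$.

For $0<\beta\le\beta'\le\beta^*$ and a function $u$ on $I_i$,
$$d^\beta[\chi_iu]_{\beta,\mathbb R}\le C'\big(\|u\|_{\infty,I_i}+d^{\beta'}[u]_{\beta',I_i}\big). \tag{3.8}$$
To see this, rescale so that $d=1$ and the bracket equals $1$. Comparison with a Taylor polynomial bounds all derivatives of $u$ up to order $m(\beta')$ by $C'$. By Leibniz's formula, the increments of $(\chi_iu)^{(m(\beta))}$ are then at most $C'\min(|x-y|^\gamma,1)$, where $\gamma=\min(1,\beta'-m(\beta))$. Since $\gamma\ge\beta-m(\beta)$, (3.8) follows.

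Fix $t\in[0,1]$ and put $\beta=\beta_f(t,\delta)$. Let $T$ be the Taylor polynomial of $f$ at $t$ of degree $m(\beta)$. Then $|f-T|\le L\delta^\beta$ on $U(t,\delta)$. On $U(t,\kappa\delta)$,
$$\hat f-T=\sum_i\chi_iu_i,\qquad u_i=g_i-T,$$
with at most $C'$ nonzero terms. For each of them we have $I_i\subset U(t,\delta)$, $\hat\beta_i\ge\beta$ and $[u_i]_{\hat\beta_i,I_i}\le L$. Write
$$u_i=(u_i-\Pi_0u_i)+\Pi_0(f-T)+\Pi_0(g_i-f).$$
By (3.4) and Lemma 3,
$$\|u_i\|_{\infty,I_i}\le C'L\delta^\beta+C\bar\varepsilon\delta^{-1/2}.$$
The last term equals $C\eta\delta^{\beta^*}$, which is at most $L\delta^\beta$ when $a_1$ is large. Now (3.8) gives $[\hat f]_{\beta,U(t,\kappa\delta)}\le C'L$. We take $\Gamma_0=\max(1,C')$. $\square$

### 3.6. Proof of Theorem 5

For $x,y\in U(t,\kappa\delta)$, formula (2.4) gives
$$|\hat f(x)-\hat f(y)|\le\varrho(x,y)\le\Gamma L|x-y|^{\hat b(t)}.$$
On $\Omega$ we have $\hat b(t)\ge\beta_f(t,\delta)$, by (3.6) and Lemma 3. So $\hat f$ is $\Gamma$-faithful.

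Let $\mu$ be twice the largest absolute value of the mean of $g_i-f$ over a cell $[lw,(l+1)w]\subset I_i$, the maximum being taken over $i$ and $l$. Put
$$\theta=\Gamma(9/8)^{1-\beta^*}-1\ge0,\qquad e=\frac C\delta\big(\mu-\theta L(d/4)^{\beta^*}\big)_+.$$
We claim that, for all data and all $x<y$ in $D$, there are intervals $I_i\ni x$ and $I_{i'}\ni y$ with
$$|g_i(x)-g_{i'}(y)|\le\varrho(x,y)+e. \tag{3.9}$$

*Short distances.* If $y-x\le15w$, both points lie in one $I_i$. Take any chain from $x$ to $y$ and project its points onto $[x,y]$. No step becomes longer. If a projected step has positive length, its window meets $I_i$, so $\hat b(t_\nu)\le\hat\beta_i$. The increment of $g_i$ over the projected step is therefore at most the cost of the original step. Hence $|g_i(x)-g_i(y)|\le\varrho(x,y)$.

*Long distances.* If $y-x>15w$, choose $x=y_0<\dots<y_n=y$ with spacings in $[6w,12w]$. Put $i_j=\lfloor y_{j-1}/w\rfloor$, so that $I_{i_j}\supset[y_{j-1},y_j+2w]$.

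For $0<j<n$, the interval $[y_j,y_j+2w]$ contains a cell of length $w$ common to $I_{i_j}$ and $I_{i_{j+1}}$. By the mean value theorem, this cell contains a point $z_j$ with
$$|g_{i_j}(z_j)-g_{i_{j+1}}(z_j)|\le\mu.$$
Put $z_0=x$, $z_n=y$, $T_j=[z_{j-1},z_j]$ and $\gamma_j=\hat\beta_{i_j}$. Then $T_j\subset I_{i_j}$, and so
$$|g_{i_1}(x)-g_{i_n}(y)|\le\sum_{j=1}^n\big(L|T_j|^{\gamma_j}+\mu\big).$$

Recall that $s=2\kappa\delta$. Since $\kappa\le1/10$, we have $|T_j|\ge d/4\ge9s/8$. A step of any chain spans an interval $S_\nu$ of length at most $s$. If $S_\nu$ meets $T_j$, then $\hat b(t_\nu)\le\gamma_j$. So the cost of the step is at least
$$\Gamma L|S_\nu|s^{\hat b(t_\nu)-1}\ge\Gamma L\sum_j|S_\nu\cap T_j|\,s^{\gamma_j-1}.$$
The steps cover $[x,y]$. Therefore
$$\varrho(x,y)\ge\Gamma L\sum_j|T_j|s^{\gamma_j-1}\ge(1+\theta)\sum_jL|T_j|^{\gamma_j}.$$
Since $|T_j|^{\gamma_j}\ge(d/4)^{\beta^*}$ and $n\le C/\delta$, this proves (3.9).

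By (3.9), $g^-(x)\le g^+(y)+\varrho(x,y)+e$ for all $x,y\in D$. Hence $g^--e\le\hat f\le g^+$, and
$$|\hat f-f|\le M+e,\qquad e\le C\mu/\delta. \tag{3.10}$$
On $\Omega$, statement 1 of Lemma 3 with $j=4$ gives $\mu\le C\bar\varepsilon\delta^{-1/2}=C\eta\delta^{\beta^*}$.

If $\beta^*<1$ or $\Gamma>1$, then $\theta>0$, and $e=0$ for large $a_1$. If $\beta^*=\Gamma=1$, then $e\le C\eta$. Since $\varphi(\beta_f)\ge\varphi^*$, the theorem follows from Lemmas 2 and 3 and from (3.7). $\square$

### 3.7. Proof of Theorem 6

*Step 1: $f$ is a loose fit.* On $\Omega$ write $\xi_i=u+v$ as in the definition of $\mathcal N$. By (3.4),
$$\|\Pi_jv\|_{p,I}\le\|\Pi_jv\|_{2,I}^{2/q}\,\|\Pi_jv\|_{\infty,I}^{1-2/q}\le C\sqrt\ell\,h_j^{-1/2}2^{-j/q}.$$
Together with (3.5), this shows that $f$ satisfies (2.5) with $C_1/2$ in place of $C_1$, if $C_1$ is large.

*Step 2: there is a smooth loose fit.* Write $b=b_i$, and choose $h=h_{j_0}$ with $h\le\sigma^{2/(2b+1)}<2h$. There is a smooth function $F$ on $I_i$ with
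$$\Pi_{j_0}F=\Pi_{j_0}f,\qquad\|F-f\|_{\infty,I_i}\le Ch^b,\qquad[F]_{k,I_i}\le Ch^{b-k}.$$
To construct it, join Taylor polynomials of $f$ by a partition of unity at scale $h$. This gives the two inequalities. Then restore the first $k$ moments on each cell of $\mathcal Q_{j_0}$ by adding a polynomial of degree less than $k$ multiplied by a rescaled fixed nonnegative bump. By scaling, the correction is $O(h^b)$ and its $k$-th derivative is $O(h^{b-k})$.

The function $\Pi_j(F-f)$ vanishes for $j\le j_0$. For $j>j_0$ it is bounded by $Ch^b\le C\sigma h_j^{-1/2}$. So $F$ is a loose fit on $\Omega$ if $C_1$ is large. Since $Ch^{b-k}\le\varepsilon^{-2k-1}$, the function $G_i$ is a loose fit too, and
$$[G_i]_{k,I_i}\le\min\big([f]_{k,I_i},\,Ch^{b-k}\big). \tag{3.11}$$

*Step 3: local errors.* By (3.4) and (3.11), the sup-norm of $(1-\Pi_{j_0})(G_i-f)$ is at most $Ch^b$. Apply (2.5) with $j=j_0$, and use (3.7) if $p<\infty$. On $\Omega$ we obtain
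$$\|G_i-f\|_{p,I_i}\le C\varphi(b_i)(1+\eta/\varphi^*),\qquad\|G_i-f\|_{\infty,I_i}\le C\sqrt\ell.$$
As in Lemma 3, it follows that $G=\sum_i\chi_iG_i$ satisfies
$$\big\|(G-f)/\varphi(\beta_f(\cdot,\delta))\big\|_p\le C(1+\eta/\varphi^*).$$

By (2.5) we also have $|\int_Q(G_i-f)|\le C\bar\varepsilon\sqrt{h_j}$ for $Q\in\mathcal Q_j$. Any interval $T\subset I_i$ is a union of at most two cells of each level and two pieces of length at most $\varepsilon^2$. Hence
$$\Big|\int_T(G_i-f)\Big|\le C\bar\varepsilon\sqrt\delta+C\varepsilon^2\sqrt\ell\le C\bar\varepsilon\sqrt\delta.$$

*Step 4: joining the derivatives.* The identity
$$\chi g^{(k)}=\sum_{j=0}^k(-1)^j\binom kj(\chi^{(j)}g)^{(k-j)}$$
shows that the estimator (2.6) satisfies $\hat f^{(k)}=\sum_i\chi_iG_i^{(k)}$ almost everywhere on $D$. This is a convex combination. By (2.2) and (3.11), $\hat f$ is derivative-faithful.

For $j\ge1$ we have $\sum_i\chi_i^{(j)}=0$ on $D$. Therefore, for all data,
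$$\hat f-G=\sum_{j=1}^k(-1)^j\binom kj\sum_i\mathcal I^j\big(\chi_i^{(j)}(G_i-f)\big). \tag{3.12}$$
On $\Omega$, integration by parts and the last bound of Step 3 give
$$\big\|\mathcal I\big(\chi_i^{(j)}(G_i-f)\big)\big\|_\infty\le C\delta^{-j}\bar\varepsilon\sqrt\delta.$$
Further integrations do not increase the sup-norm on $[0,1]$. There are $O(1/\delta)$ indices $i$, so
$$\|\hat f-G\|_\infty\le C\bar\varepsilon\delta^{-k-1/2}=C\eta.$$
Together with Step 3 and Lemma 2, this proves the theorem. $\square$
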